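# Short Proofs for General Minimization Problems with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the necessary condition of optimality of Le and Motreanu. It concerns a locally Lipschitz functional on a subset of a Banach space whose tangent cone at the minimizer contains the null space of a closed, densely defined operator with closed range. The multiplier, together with a bound on its norm, comes from a single extension of the zero functional on the graph of the operator. The closed range theorem is not used. We also prove their existence and coercivity theorems, for lower semicontinuous functionals that are bounded below on a closed set and satisfy a Palais–Smale condition, from one proximal iteration and without invoking Ekeland's principle.

**Key words** constrained minimization · multiplier rule · Hahn–Banach theorem · Palais–Smale condition

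## 1. Introduction

Let $X$ be a real Banach space, $S$ a nonempty subset of $X$ and $\Phi:X\to\mathbb R\cup\{+\infty\}$. We consider the problem

$$\text{(P)}\qquad \inf_{v\in S}\Phi(v).$$

Le and Motreanu [13] proved three theorems on (P). Two of them derive the existence of a solution and the coercivity of $\Phi$ from a Palais–Smale condition, when $S$ is closed and $\Phi|_S$ is lower semicontinuous and bounded below. The third, [13, Theorem 4.1], is a multiplier rule for locally Lipschitz $\Phi$ under a tangency and closed range hypothesis, related to earlier work such as [1]. We regard it as the main theorem, since both applications in [13] rest on it. We prove all three at full strength. Beyond elementary facts, the three proofs use only the theorems of Baire and Hahn–Banach.

The proof of the multiplier rule in [13] first finds, by Hahn–Banach, a generalized gradient $\xi$ that annihilates the null space of an operator $A$. It then uses the closed range theorem to put $\xi$ in the range of $A^*$. Even the shortest proof we know of this last step has to factor $\xi$ through $A$, prove the factor continuous by the open mapping estimate, and extend it by a second use of Hahn–Banach. We keep the open mapping estimate, whose proof we include, and replace everything else by one inequality and one extension. The inequality is

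$$\Phi^o(u;x)+K\|Ax\|\geqslant0,\quad\forall x\in D(A),$$

where $u$ is the minimizer and $K$ is a constant. Extending the zero functional from the graph of $A$ then gives the generalized gradient and the multiplier at once. The adjoint equation between them holds by construction.

The ideas behind this argument are classical. The inequality is a first-order form of exact penalization (Clarke [5], Ioffe [10]). Obtaining multipliers from a sublinear majorant is the theme of the sandwich and Hahn–Banach–Lagrange theorems (see Simons [15]), and the description of $A^*$ through the graph of $A$ is in [3]. Our contribution is to combine them into a direct proof.

The other two theorems are deduced in [13] from Ekeland's principle [8], as in the smooth case (see [4, 6] for coercivity). We keep that deduction, and the simplification lies in the construction of almost critical points. The usual construction, which goes back to Bishop and Phelps [2], introduces a partial order and a nested family of closed sets; see [9] for a recent account. Other approaches use a general principle on orbits [12], or gradient flows when these exist [7]. We iterate a single inequality, namely the proximal algorithm with summable errors (cf. [14]) with the norm in place of its square. The resulting Lemma 2.2 is a form of Ekeland's principle, and its statement is not new.

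Section 2 treats existence and Section 3 coercivity. Section 4 proves the main theorem and uses only formula (2.1) from the earlier sections. Sections 5 and 6 return to the two applications in [13].

## 2. Existence of Solutions

The tangent cone $T_uS$ at $u\in S$ is the set of $v\in X$ with $\liminf_{t\downarrow0}t^{-1}d(u+tv,S)=0$. Equivalently,

$$v\in T_uS\iff u+t_kv_k\in S\ \text{ for some sequences } t_k\to0^+,\ v_k\to v. \tag{2.1}$$

When $\Phi(u)<+\infty$, the contingent derivative is

$$\Phi^D(u;v)=\limsup_{t\downarrow0,\ v'\to v}\frac{\Phi(u+tv')-\Phi(u)}{t}.$$

DEFINITION 2.1 ([13]). The functional $\Phi$ satisfies (PS) on $S$ at the level $c\in\mathbb R$ if a sequence $(u_n)\subset S$ has a strongly convergent subsequence whenever $\Phi(u_n)\to c$ and, for some $\varepsilon_n\to0^+$,

$$\Phi^D(u_n;v)\geqslant-\varepsilon_n\|v\|,\quad\forall v\in T_{u_n}S.$$

Suppose that $y\in S$, $\Phi(y)<+\infty$ and $\varepsilon\geqslant0$ satisfy

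$$\Phi(y)\leqslant\Phi(z)+\varepsilon\|z-y\|,\quad\forall z\in S. \tag{2.2}$$

Taking $z=y+t_kv_k$ as in (2.1), dividing by $t_k$ and letting $k\to\infty$, we get

$$\Phi^D(y;v)\geqslant-\varepsilon\|v\|,\quad\forall v\in T_yS. \tag{2.3}$$

In this section and the next we assume:

(B) $S$ is closed, $\Phi|_S$ is lower semicontinuous, and $m:=\inf_S\Phi$ is finite.

LEMMA 2.2. *Assume* (B). *For every $\varepsilon>0$ and $x\in S$ with $\Phi(x)<+\infty$, there is $y\in S$ satisfying* (2.2), *hence* (2.3), *and*

$$\Phi(y)+\varepsilon\|y-x\|\leqslant\Phi(x)+\varepsilon. \tag{2.4}$$

*Proof.* Put $x_0=x$. The function $\Phi+\varepsilon\|\cdot-x_n\|$ has a finite infimum on $S$, so we can choose $x_{n+1}\in S$ with

$$\Phi(x_{n+1})+\varepsilon\|x_{n+1}-x_n\|\leqslant\Phi(z)+\varepsilon\|z-x_n\|+2^{-n-1}\varepsilon,\quad\forall z\in S. \tag{2.5}$$

Taking $z=x_n$ and summing gives

$$\Phi(x_n)+\varepsilon\sum_{k<n}\|x_{k+1}-x_k\|\leqslant\Phi(x)+\varepsilon. \tag{2.6}$$

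Since $\Phi(x_n)\geqslant m$, the sequence $(x_n)$ is Cauchy and converges to some $y\in S$. Let $n\to\infty$ and use lower semicontinuity. Then (2.5) gives (2.2), while (2.6) and the triangle inequality give (2.4). □

THEOREM 2.3 ([13, Theorem 2.4]). *Assume* (B), *and let $\Phi$ satisfy* (PS) *on $S$ at the level $m$. Then* (P) *has a solution $u\in S$, and $\Phi^D(u;v)\geqslant0$ for all $v\in T_uS$.*

*Proof.* Apply Lemma 2.2, with $\varepsilon=1/n$, to the $n$-th term of a minimizing sequence. The resulting points $y_n$ satisfy $\Phi(y_n)\to m$ by (2.4). By (2.3) and (PS), a subsequence converges to some $u\in S$, and $\Phi(u)=m$ by lower semicontinuity. Thus (2.2), and with it (2.3), holds for $y=u$ and $\varepsilon=0$. □

## 3. Coercivity under the Palais–Smale Condition

We call $\Phi$ coercive on $S$ if $\Phi(u)\to+\infty$ as $\|u\|\to\infty$ with $u\in S$.

THEOREM 3.1 ([13, Theorem 3.3]). *Assume* (B), *let $S$ be unbounded, and let $\Phi$ satisfy* (PS) *on $S$ at every level. Then $\Phi$ is coercive on $S$.*

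*Proof.* Otherwise $c:=\liminf_{u\in S,\,\|u\|\to\infty}\Phi(u)$ is finite. Choose $u_n\in S$ with $\|u_n\|\to\infty$ and $\Phi(u_n)\to c$. Apply Lemma 2.2 to $u_n$ with $\varepsilon_n=\|u_n\|^{-1/2}$. By (2.4), the resulting points satisfy

$$\Phi(y_n)\leqslant\Phi(u_n)+\varepsilon_n,\qquad \|y_n-u_n\|\leqslant(\Phi(u_n)-m)\|u_n\|^{1/2}+1=o(\|u_n\|).$$

Hence $\|y_n\|\to\infty$, and then $\Phi(y_n)\to c$ by the definition of $c$. In view of (2.3), this contradicts (PS) at the level $c$. □

As in [13], only the level $c$ is used.

## 4. Necessary Conditions of Optimality

Now let $S$ be an arbitrary nonempty set and let $\Phi:X\to\mathbb R$ be locally Lipschitz. Clarke's directional derivative and generalized gradient at $u$ are

$$\Phi^o(u;x)=\limsup_{w\to u,\ t\downarrow0}\frac{\Phi(w+tx)-\Phi(w)}{t},$$

$$\partial\Phi(u)=\{\xi\in X^*:\ \langle\xi,x\rangle\leqslant\Phi^o(u;x),\ \forall x\in X\}.$$

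If $L$ is a Lipschitz constant of $\Phi$ near $u$, then $|\Phi^o(u;x)|\leqslant L\|x\|$. The function $\Phi^o(u;\cdot)$ is sublinear: positive homogeneity is clear, and subadditivity follows by splitting the increment from $w$ to $w+tx+tx'$ at $w+tx$.

The hypothesis at a point $u\in S$ is the following.

(H) There are a Banach space $Y$ and a closed, densely defined linear operator $A:D(A)\subset X\to Y$ whose range $R(A)$ is closed and whose null space satisfies $N(A)\subset T_uS$.

In [13] this is assumed at every point of $S$; we need it only at the minimizer. Recall that, for $p\in Y^*$ and $\xi\in X^*$, the statement "$p\in D(A^*)$ and $A^*p=\xi$" means that $\langle p,Ax\rangle=\langle\xi,x\rangle$ for all $x\in D(A)$.

The next lemma is Banach's open mapping estimate. We include its classical proof so that the whole argument is on the page.

LEMMA 4.1. *If $A:D(A)\subset X\to Y$ is a closed linear operator with closed range, there is $C>0$ such that*

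$$\text{every } y\in R(A) \text{ equals } Ax \text{ for some } x\in D(A) \text{ with } \|x\|\leqslant C\|y\|. \tag{4.1}$$

*Proof.* Let $B=\{x\in D(A):\|x\|\leqslant1\}$. By Baire's theorem in $R(A)=\bigcup_n nA(B)$, the set $\overline{A(B)}$ has an interior point in $R(A)$. Being convex and symmetric, it contains a closed ball of $R(A)$ with center $0$ and radius $\delta>0$. So for each $y\in R(A)$ there is $x_0\in D(A)$ with $\|x_0\|\leqslant\|y\|/\delta$ and $\|y-Ax_0\|\leqslant\|y\|/2$.

Repeating this with the successive remainders gives $x_k\in D(A)$ with $\|x_k\|\leqslant2^{-k}\|y\|/\delta$ and $A(x_0+\dots+x_k)\to y$. Since $A$ is closed, $x=\sum_kx_k$ belongs to $D(A)$ and $Ax=y$. Take $C=2/\delta$. □

THEOREM 4.2 ([13, Theorem 4.1], with a bound on the multiplier). *Let $\Phi$ be locally Lipschitz, let $u\in S$ be a local solution of* (P), *and assume* (H) *at $u$. Then there is $p\in D(A^*)$ such that*

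$$A^*p\in\partial\Phi(u)\quad\text{and}\quad\|p\|\leqslant LC,$$

*where $L$ is a Lipschitz constant of $\Phi$ near $u$ and $C$ is as in* (4.1).

*Proof.* Let $x\in D(A)$. By (4.1) there is $x'\in D(A)$ with $Ax'=Ax$ and $\|x'\|\leqslant C\|Ax\|$. Since $x-x'\in N(A)\subset T_uS$, there are $t_k\to0^+$ and $v_k\to x-x'$ with $u+t_kv_k\in S$. For large $k$, minimality and the Lipschitz condition give

$$0\leqslant\frac{\Phi(u+t_kv_k)-\Phi(u)}{t_k}\leqslant\frac{\Phi(u+t_kx)-\Phi(u)}{t_k}+L\|v_k-x\|.$$

As $\|v_k-x\|\to\|x'\|$, we obtain

$$0\leqslant\Phi^o(u;x)+LC\|Ax\|,\quad\forall x\in D(A). \tag{4.2}$$

Thus the sublinear function $(x,y)\mapsto\Phi^o(u;x)+LC\|y\|$ on $X\times Y$ dominates the zero functional on the graph of $A$. By the Hahn–Banach theorem, there is a linear functional $(x,y)\mapsto\xi(x)-p(y)$ that vanishes on the graph and satisfies

$$\xi(x)-p(y)\leqslant\Phi^o(u;x)+LC\|y\|,\quad\forall(x,y)\in X\times Y.$$

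Setting $y=0$ shows that $\xi$ is continuous and $\xi\in\partial\Phi(u)$. Setting $x=0$ shows that $p\in Y^*$ and $\|p\|\leqslant LC$. Vanishing on the graph says exactly that $p\in D(A^*)$ and $A^*p=\xi$. □

*Remark 4.3.* (a) Completeness and the closedness of $A$ and $R(A)$ serve only to obtain (4.1). The theorem therefore holds for any densely defined linear $A$ that satisfies (4.1) and $N(A)\subset T_uS$.

(b) The proof works with $\Phi^o(u;\cdot)$ replaced by any continuous sublinear $h$ such that $h(x)\geqslant\limsup_{t\downarrow0}t^{-1}(\Phi(u+tx)-\Phi(u))$ for all $x$. It then gives $A^*p\leqslant h$. In particular, $A^*p=\Phi'(u)$ can be achieved when the locally Lipschitz functional $\Phi$ is Gâteaux differentiable at $u$.

(c) Each of the two classical tools reflects part of the statement. Let $S$ be a closed subspace, $A$ the quotient map, $u=0$, and $\Phi$ continuous, sublinear and nonnegative on $S$. The theorem then gives a linear minorant of $\Phi$ that vanishes on $S$, which is a form of Hahn–Banach. Next let $A$ be a bounded bijection, $S=\{0\}$, and let $\Phi$ range over $X^*$. The theorem then says that $A^*$ is onto, which gives (4.1) by uniform boundedness.

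## 5. An Example

We return to the control problem of [13, Section 5], where (4.1) can be checked by hand. Let $\Omega\subset\mathbb R^N$ be a bounded domain of class $C^2$, and put $V=H^2(\Omega)\cap H^1_0(\Omega)$ and $X=L^2(\Omega)\times L^2(\Omega)$. Let $f(x,s)$ be measurable in $x$ and $C^1$ in $s$, with $f(\cdot,0)\in L^2(\Omega)$ and $\partial f/\partial s$ bounded. Suppose that $(v,w)$ is a local minimizer of a locally Lipschitz functional $\Phi:X\to\mathbb R$ on

$$S=\{(v,w)\in V\times L^2(\Omega):\ -\Delta v=f(\cdot,v)+w\}.$$

Set $a=\frac{\partial f}{\partial s}(\cdot,v)$ and define $A:V\times L^2(\Omega)\to L^2(\Omega)$ by

$$A(z,q)=-\Delta z-az-q.$$

Since $A(0,-y)=y$, condition (4.1) holds with $C=1$. If $A(z,q)=0$ and $t>0$, then $(v+tz,w+tq_t)\in S$, where

$$q_t=q+az-\frac{f(\cdot,v+tz)-f(\cdot,v)}{t}.$$

By dominated convergence, $q_t\to q$ in $L^2(\Omega)$ as $t\to0^+$. Hence $N(A)\subset T_{(v,w)}S$, and Remark 4.3(a) applies. The Dirichlet Laplacian with domain $V$ is self-adjoint, so $D(A^*)=V$. We obtain $p\in V$ with

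$$(-\Delta p-ap,\,-p)\in\partial\Phi(v,w),\qquad\|p\|_{L^2}\leqslant L,$$

where $L$ is a Lipschitz constant of $\Phi$ near $(v,w)$. The closed range property of $-\Delta-a$, used in [13], is not needed.

## 6. Application to Lagrange Multipliers

Let $u$ be a local solution of (P) with $\Phi$ locally Lipschitz. Suppose that $u\in G^{-1}(0)\subset S$, where $G$ is a $C^1$ map from $X$ to a Banach space $Y$ and $G'(u)$ is onto. Under these assumptions on $G$, Lyusternik's theorem (see [11]) states that $N(G'(u))=T_u[G^{-1}(0)]$. So (H) holds at $u$ with $A=G'(u)$, and Theorem 4.2 gives $p\in Y^*$ with

$$[G'(u)]^*p\in\partial\Phi(u).$$

This covers the unions of regular level sets considered in [13, Section 6].
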